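# How Much Can Case Mix Hide?

Claude

*Autonomous unpublished manuscript*

### A sharp identification threshold for biological invariance in multisite clinical data

## Abstract

**Background.** Shahin and colleagues proved that observational data cannot identify biological invariance, the hypothesis that physiology maps to outcomes in the same way at every site. Their theorem places no limit on the hidden physiology, and they left general sensitivity models open.

**Methods.** We allow any latent state space and bound three quantities within each representation cell: the hidden case-mix ratio between sites ($\Gamma$), the effect of physiology on outcome odds ($\Lambda$), and the representation's error ($\varepsilon$). There are $m$ sites and $c$ outcome categories.

**Results.** For every choice of bounds, we characterize the cross-site gaps that are compatible both with invariance and with its failure. As $m\to\infty$ and $c/m\to\infty$, the largest relative gap at which every table remains compatible with invariance is asymptotic to

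$$\varepsilon\cdot\frac{\Gamma-1}{2\sqrt\Gamma}\cdot\frac{\eta_\Lambda}{\sqrt m},$$

where $\eta_\Lambda$ is an expectile of the normal law. Above this threshold almost every sign pattern of gaps refutes invariance, and we find the limiting share of the gap that must be attributed to care. Deciding compatibility exactly is NP-hard, but a semidefinite program approximates it when the bounds are moderate.

**Conclusions.** Non-identifiability survives arbitrarily tight nontrivial bounds. The gap size up to which it is guaranteed shrinks like $1/\sqrt{\min(m,c)}$, which two-site comparisons cannot detect.

## 1 Introduction

Patients who share a learned representation can have different outcome rates at different hospitals. The hospitals may treat them differently, or the patients may differ in ways that the representation misses. The main theorem of Shahin and colleagues [1, Theorem 3] shows that the data cannot choose between these accounts. Whenever an invariant model produces a cross-site gap, a non-invariant model produces the same observed distribution.

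That theorem allows the hidden differences between patients to be arbitrarily large. Its authors give a sensitivity analysis for binary physiology observed through a symmetric channel, and state that general versions are open [1, SI S5 and S6.4]. They also note that invariance by itself, unlike local hidden variables in physics, implies no Bell-type inequality.

This paper determines where the non-identifiability ends once the hidden differences are bounded. Theorem 1 gives an exact criterion in terms of Bell-type inequalities. For finite observed alphabets, Theorem 3 of [1] is its case with no bounds. Theorem 2 gives explicit sufficient and necessary conditions for tables of any size.

The main result, Theorem 3, locates the boundary for large tables, including its constant. The three ingredients of a spurious gap named in [1] (representation loss, case-mix heterogeneity, and outcome-relevant physiology) enter as a product, which is divided by the square root of the table's smaller dimension. Theorem 4 treats computation, and Section 4.5 solves a four-site instance by hand.

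## 2 Background and related work

**Sensitivity analysis for two groups.** The Cornfield conditions [2] and the sharp bounding factor of Ding and VanderWeele [3] limit the association that a hidden variable of given strength can produce between two groups. Two-sided versions appear in [4, 5]. With two sites, our bound $\Gamma$ is Tan's marginal sensitivity model [6], whose sharp bounds are due to Dorn and Guo [7]. Our $\varepsilon$ resembles the proportion of confounding of Bonvini and Kennedy [8]. Expectiles arise as worst-case means under a likelihood-ratio bound in the work of Yadlowsky and colleagues [9], and we use the same fact.

**Several treatments or outcomes.** Fogarty and Small [10] showed that power is gained by requiring one hidden variable to account for several outcomes at once; see also [11]. Zheng, D'Amour, and Franks [12] treat multiple treatments through a copula model. Chiu and Kang [13] compute worst-case p-values for contingency tables under a model for treatment assignment.

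**Correlation polytopes.** Our methods draw on the geometry of Bell inequalities [14] and its link to Grothendieck's inequality [15]. The square-root order for sign matrices is classical [16], and random Bell correlations are studied in [17]. The largest ball inside a set of mixtures of products is a standard object in entanglement theory [18, 19]. Theorem 2(ii) adapts the correlation-matrix test for entanglement [20]. The two-level extreme points used below are the staircase patterns of local differential privacy [21].

**The gap.** To our knowledge, earlier work does not determine how large a whole table of site effects can be while remaining explainable by a bounded hidden variable with an unrestricted state space. We supply that threshold, a matching transition for typical tables, and the share of the gap left unexplained above it. Corollary 1 shows that sharp two-group bounds cannot yield these results.

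## 3 Formal framework

### 3.1 Variables and tables

We use the model class $\mathcal M$ of [1]. The site $E$, the representation $Z$, and the outcome $Y$ are observed and take finitely many values. The physiological state $Z^\star$, with values written $x$, is latent and ranges over any standard Borel space. A model is a factorization

$$p(e)\,p(x\mid e)\,p(z\mid x)\,p(y\mid x,e),$$

whose last three factors are the case mix, the channel, and the mechanism. The model is *invariant* if the mechanism does not depend on $e$.

Fix a cell $z$ of positive probability. Keep the $m$ sites and $c$ outcomes that occur in it, and write

$$p_e=P(e\mid z),\qquad q_y=P(y\mid z),\qquad R_{ey}=\frac{P(y\mid z,e)}{q_y},\qquad D=R-J,$$

where $J$ is the all-ones matrix. We call $R$ the *table* and $D$ its *relative gaps*. They satisfy $p^\top D=0$ and $Dq=0$. A distribution *has a gap* if $D\ne0$ in some cell.

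For matrices, $\langle A,B\rangle=\sum_{e,y}p_eq_yA_{ey}B_{ey}$ and $\|A\|^2=\langle A,A\rangle$, while $\|A\|_\infty$ is the largest absolute entry. For vectors, the dot product and the norms $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ are unweighted.

### 3.2 The sensitivity model

For a state $x$ in the cell, put

$$u_e(x)=\frac{P(e\mid x,z)}{p_e},\qquad v_y(x)=\frac{P(y\mid x,z)}{q_y}.$$

Let $\mathcal K_\Gamma$ be the convex cone of nonnegative vectors whose largest entry is at most $\Gamma$ times their smallest. For $\Gamma=\infty$ it is the nonnegative orthant.

**Definition 1 (bounded model class).** For $\Gamma,\Lambda\in[1,\infty]$ and $\varepsilon\in(0,1]$, the class $\mathcal M(\Gamma,\Lambda,\varepsilon)$ consists of the models in $\mathcal M$ that satisfy the following in every cell.

| Bound | Statement | Meaning |
|---|---|---|
| Case mix | $u(x)\in\mathcal K_\Gamma$ almost surely | A state is at most $\Gamma$ times as common at one site as at another |
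| Outcome relevance | $v(x)\in\mathcal K_\Lambda$ almost surely | A state changes the odds between two outcomes by at most a factor $\Lambda$ from the cell-wide odds |
| Representation loss | Some state has probability at least $1-\varepsilon$ given $z$ | The best guess of $Z^\star$ from $Z$ errs with probability at most $\varepsilon$ |

Thus $\mathcal M(\infty,\infty,1)=\mathcal M$, and $\Gamma=1$ is the representation-sufficiency assumption of [1]. An observed distribution is *ambiguous* if the class contains both an invariant and a non-invariant model that generate it.

**Definition 2 (explainable tables).** Let

$$\mathcal U=\{u\in\mathcal K_\Gamma:p\cdot u=1\},\qquad \mathcal V=\{v\in\mathcal K_\Lambda:q\cdot v=1\},$$

and define

$$\mathcal L_1=\operatorname{conv}\{uv^\top:u\in\mathcal U,\ v\in\mathcal V\},$$

$$\mathcal L_\varepsilon=\{(1-\varepsilon)u_0v_0^\top+\varepsilon R':u_0\in\mathcal U,\ v_0\in\mathcal V,\ R'\in\mathcal L_1\}.$$

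A table is *explainable* if it lies in $\mathcal L_\varepsilon$.

For finite $\Gamma$, the cube $[1,\Gamma]^m$ generates $\mathcal K_\Gamma$. Hence $\mathcal U$ is the convex hull of the normalized vectors from $\{1,\Gamma\}^m$, and its members have entries in $[1/\Gamma,\Gamma]$. The same holds for $\mathcal V$ with $\Lambda$.

**Definition 3 (care share).** For a model $M$, let $R^0_M=\mathbb E[u(Z^\star)v(Z^\star)^\top\mid z]$. This is the table that would result if each site applied the pooled mechanism $p(y\mid x)$ to its own patients. For a cell with $D\ne0$, the *care share* is

$$\kappa=\inf_M\frac{\|R-R^0_M\|}{\|D\|},$$

where $M$ ranges over the models of the class that generate the observed distribution.

### 3.3 Constants and cited tools

Let $N$ be standard normal. For $1<\Gamma,\Lambda<\infty$, put

$$\alpha=\frac{\Gamma-1}{\Gamma+1},\qquad \beta=\frac{\Lambda-1}{\Lambda+1},\qquad \sigma_\Gamma=\frac{\Gamma-1}{2\sqrt\Gamma},\qquad \psi(a)=a+(\Lambda-1)a_+ ,$$

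and define $\sigma_\Lambda$ in the same way. Let $\eta_\Lambda>0$ be the unique solution of

$$\mathbb E\,\psi(N-\eta_\Lambda)=0. \tag{1}$$

It is the expectile of $N$ at level $\Lambda/(1+\Lambda)$. For example, $\sigma_2\approx0.354$ and $\eta_2\approx0.276$.

We use five published results. Random signs are independent and uniform on $\{-1,1\}$.

**(T1)** [22] Let $X$ be a sum of independent mean-zero variables $X_i$, with variance $s^2>0$. Then $X$ can be coupled with $N$ so that $\mathbb E|X-sN|\le s^{-2}\sum_i\mathbb E|X_i|^3$. The bound is at most $b$ if all $|X_i|\le b$.

**(T2)** [23] For a vector $g$ of random signs, $\mathbb E|\theta\cdot g|\ge|\theta|_2/\sqrt2$.

**(T3)** [24, Lemma 6.3 and Theorem 4.12] Let $g_1,\dots,g_c$ be independent and identically distributed, and let $\xi_y$ be random signs independent of them. If $\psi$ is $\Lambda$-Lipschitz with $\psi(0)=0$, then for a bounded class of functions $F$,

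$$\mathbb E\sup_F\Big|\frac1c\sum_y\psi(F(g_y))-\mathbb E\psi(F(g_1))\Big|\le4\Lambda\,\mathbb E\sup_F\Big|\frac1c\sum_y\xi_yF(g_y)\Big|.$$

**(T4)** [25, Theorem 4.4.5] An $m\times c$ matrix of random signs has operator norm $O_P(\sqrt m+\sqrt c)$.

**(T5)** (Grothendieck's inequality; see [15, 26].) Let $\mathrm{COR}$, the Bell correlation polytope, be the convex hull of the matrices $ab^\top$ with $|a|_\infty,|b|_\infty\le1$. For any unit vectors $a_e,b_y$, the matrix $(a_e\cdot b_y)/K_G$ lies in $\mathrm{COR}$, where $K_G<1.783$.

## 4 Results

### 4.1 Bell-type inequalities decide ambiguity

**Theorem 1 (exact criterion).** *Let $P$ have a gap. For every class $\mathcal M(\Gamma,\Lambda,\varepsilon)$, the following are equivalent.*

*(a) Some invariant model of the class generates $P$.*

*(b) $P$ is ambiguous.*

*(c) The table of every cell is explainable.*

*(d) In every cell there are $u_0\in\mathcal U$ and $v_0\in\mathcal V$ such that, for all matrices $W$,*

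$$\langle W,R\rangle\le(1-\varepsilon)\langle W,u_0v_0^\top\rangle+\varepsilon\max_{u\in\mathcal U,\,v\in\mathcal V}\langle W,uv^\top\rangle. \tag{2}$$

*If they hold and $\Gamma<\infty$, the two models in (b) can be chosen with the same finite state space, case mix, and channel. If they fail, the class contains models that generate $P$, and all of them violate invariance.*

*Proof.* Consider the collapsed model of [1], with $Z^\star=Z$ and mechanism $P(y\mid z,e)$. It has $u=v=\mathbf 1$ and no loss, so it lies in every class. It generates $P$ and is non-invariant because $P$ has a gap. This proves (a)⇔(b) and the last sentence.

(a)⇒(c). In any model of the class, the law of $Z^\star$ given $z$ is a mixture of a point mass, with weight $1-\varepsilon$, and another law. Since $\mathcal L_1$ is compact and convex,

$$R^0_M\in\mathcal L_\varepsilon\quad\text{for every }M\in\mathcal M(\Gamma,\Lambda,\varepsilon). \tag{3}$$

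Under invariance, $E$ and $Y$ are independent given $(Z^\star,Z)$, so $R=R^0_M$.

(c)⇒(a). In each cell, write $R=\sum_xw_xu(x)v(x)^\top$ as a finite convex combination with one weight at least $1-\varepsilon$. Use disjoint sets of states for different cells, so that $Z$ is a function of $Z^\star$. Set

$$P(x,e,y\mid z)=w_x\,p_eu_e(x)\,q_yv_y(x).$$

This defines a model of the class that generates $P$. Its mechanism $q_yv_y(x)$ is invariant.

(c)⇔(d) is the separating hyperplane theorem for the point $\{R-(1-\varepsilon)u_0v_0^\top\}/\varepsilon$ and the set $\mathcal L_1$.

Finally, keep the states, case mix, and channel just constructed, and replace the mechanism by $q_yR_{ey}$. The observed distribution is unchanged. Each row of $R$ is a nonnegative combination of the $v(x)$, so it lies in $\mathcal K_\Lambda$. The new outcome vectors $\big(\sum_ep_eu_e(x)R_{ey}\big)_y$ therefore lie in $\mathcal K_\Lambda$ too, and the new model is in the class. If $\Gamma<\infty$, each state of a cell occurs at all sites of that cell. The new mechanism is then non-invariant in any cell with $D\neq0$. □

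With no bounds, (a)⇒(b) is Theorem 3 of [1]. With $\Gamma=1$, only $R=J$ is explainable, which is the invariance test of [1, Theorem 2]. **From here on, $1<\Gamma,\Lambda<\infty$.**

For a binary outcome and $\varepsilon=1$, the criterion reduces to a Cornfield-type condition. Let $r_e$ be the site risks, and let $r_\pm$ be the risks whose odds are $\Lambda^{\pm1}$ times the pooled odds. These give the two endpoints of the segment $\mathcal V$. Expanding each row of $R$ in those endpoints shows that $R$ is explainable exactly when $(r_e-r_-)_e$ and $(r_+-r_e)_e$ both lie in $\mathcal K_\Gamma$.

The next lemma converts decompositions of a table into statements about models.

**Lemma 1 (full and partial explanations).**

*(a) If $J+D/\varepsilon$ is a nonnegative combination of matrices $uv^\top$ with $u\in\mathcal K_\Gamma$ and $v\in\mathcal K_\Lambda$, then $R$ is explainable.*

*(b) If $0<\|D\|_\infty\le1/(\Gamma\Lambda)$ and $J+sD$ is explainable for some $s\in[0,1]$, then $\kappa\le1-s$.*

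*Proof.* (a) Rescale each nonzero $u$ and $v$ to lie in $\mathcal U$ and $\mathcal V$. The weights then sum to $p^\top(J+D/\varepsilon)q=1$, so $J+D/\varepsilon\in\mathcal L_1$. Take $u_0=v_0=\mathbf 1$.

(b) Write $J+sD=\sum_xw_xu(x)v(x)^\top$ as in the proof of Theorem 1, and set

$$P(x,e,y\mid z)=w_xp_eq_y\{u_e(x)v_y(x)+(1-s)D_{ey}\}.$$

This is nonnegative because $u_ev_y\ge1/(\Gamma\Lambda)$, and it reproduces $R$. The margins of $D$ vanish, so the vectors $u(x)$ and $v(x)$ of this model are the given ones. Use the collapsed model in the other cells. The resulting model lies in the class and has $R-R^0_M=(1-s)D$. □

### 4.2 Explicit conditions hold for tables of every size

Let $\ell(D)=\max_y(\sum_eD_{ey}^2)^{1/2}$ be the largest Euclidean length of a column of gaps. Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of the matrix $(\sqrt{p_eq_y}\,D_{ey})$. These are the canonical correlations between site and outcome in the cell.

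**Theorem 2 (sufficient and necessary conditions).** *There is a constant $C$, depending only on $\Gamma$ and $\Lambda$, such that the following hold for all $m,c,p,q,\varepsilon$.*

*(i) A table is explainable if $\ell(D)\le\varepsilon\alpha\beta/\sqrt2$.*

*(ii) A table is explainable if $\ell(D)+C\sqrt{\varepsilon\|D\|_\infty}\le\varepsilon\sigma_\Gamma\eta_\Lambda$.*

*(iii) Every explainable table satisfies*

$$\sum_{k\ge1}\rho_k\le\sigma_\Gamma\sigma_\Lambda\qquad\text{and}\qquad\sum_{k\ge2}\rho_k\le\varepsilon\,\sigma_\Gamma\sigma_\Lambda .$$

*Parts (i) and (ii) also hold with sites and outcomes, and $\Gamma$ and $\Lambda$, exchanged.*

*Proof. Step 1 (reduction to one column).* Let $f\in\mathbb R^m$ be a finitely supported mean-zero random vector with $\mathbf 1+f\in\mathcal K_\Gamma$. Fix $t$ with $t<1<\Lambda t$, and define the compact convex set

$$\mathcal S=\{\mathbb E[f\,v(f)]:\ t\le v(f)\le\Lambda t,\ \mathbb Ev(f)=1\},$$

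where $v$ ranges over scalar functions. Suppose that every column of $D/\varepsilon$ lies in $\mathcal S$, with witness $v_y$ for column $y$. Then $(v_y(f))_y\in\mathcal K_\Lambda$ and

$$\mathbb E[(1+f_e)v_y(f)]=1+D_{ey}/\varepsilon ,$$

so $R$ is explainable by Lemma 1(a). It therefore suffices to show, for each such column $d$ and each unit vector $\theta$, that

$$\theta\cdot d\le h(\theta):=\max_v\mathbb E[Xv(f)],\qquad X=\theta\cdot f. \tag{4}$$

*Step 2 (part (i)).* Take $f=\alpha g$ with $g$ a vector of random signs, and $t=1-\beta$, so that $\Lambda t=1+\beta$. The function $v=1+\beta\operatorname{sgn}X$ has mean one by symmetry. By (T2), $h(\theta)\ge\alpha\beta/\sqrt2\ge|d|_2$.

*Step 3 (the construction for part (ii)).* Write $\sigma=\sigma_\Gamma$, $\eta=\eta_\Lambda$, and $B=(\Gamma-1)/2\ge\sigma$. Let the $f_e$ be independent, equal to $B$ with probability $1/(\Gamma+1)$ and to $-B/\Gamma$ otherwise. They have mean zero and variance $\sigma^2$, and the two values of $1+f_e$ have ratio $\Gamma$. Put

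$$t=\frac1{1+(\Lambda-1)P(N>\eta)},\qquad v^\ast=t\{1+(\Lambda-1)\mathbf 1[N>\eta]\}.$$

Then $\mathbb Ev^\ast=1$. Since $(N-\eta)v^\ast=t\psi(N-\eta)$, Eq. (1) gives $\mathbb E[Nv^\ast]=\eta$.

*Step 4 (a bound in every direction).* Let $k=\frac12\min(1-t,\Lambda t-1)$. The function $v=1+k(\operatorname{sgn}X-\mathbb E\operatorname{sgn}X)$ is admissible, so $h(\theta)\ge k\,\mathbb E|X|$. We have $\mathbb EX^2=\sigma^2$ and $\mathbb EX^4\le B^2\sigma^2+3\sigma^4\le4B^2\sigma^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, whence

$$h(\theta)\ge h_0:=\frac{k\sigma^2}{2B}. \tag{5}$$

*Step 5 (a bound from the small coordinates).* The case $d=0$ is trivial, so let $b=|d|_\infty^{1/2}>0$. Obtain $\theta'$ from $\theta$ by setting to zero the coordinates with $|\theta_e|>b$. Then $|\theta-\theta'|_1\le1/b$, so

$$\theta\cdot d\le|\theta'|_2|d|_2+b. \tag{6}$$

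If $\theta'\ne0$, use (T1) to couple $X'=\theta'\cdot f$ with $N$ so that $\mathbb E\big|X'-\sigma|\theta'|_2N\big|\le Bb$. The function $v=\mathbb E[v^\ast\mid X']$ is admissible. It depends only on $X'$, so it is independent of the mean-zero variable $X-X'$. Since $0\le v^\ast\le\Lambda$,

$$h(\theta)\ge\mathbb E[X'v]=\mathbb E[X'v^\ast]\ge\sigma\eta|\theta'|_2-\Lambda Bb. \tag{7}$$

*Step 6 (conclusion of part (ii)).* Put $r=h_0/(2\sigma\eta)$ and $C=(\Lambda B+1)/r$. The hypothesis of (ii), divided by $\varepsilon$, gives $|d|_2+Cb\le\sigma\eta$.

If $|\theta'|_2\ge r$, Eqs. (6) and (7) give

$$h(\theta)-\theta\cdot d\ge rCb-(\Lambda B+1)b=0.$$

If $|\theta'|_2<r$, note that $b\le\sigma\eta/C\le r\sigma\eta$. Eqs. (5) and (6) then give $\theta\cdot d\le2r\sigma\eta=h_0\le h(\theta)$. This proves Eq. (4).

*Step 7 (part (iii)).* Let $u\in\mathcal U$ have smallest entry $a$. Averaging $(u_e-a)(\Gamma a-u_e)\ge0$ gives

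$$\sum_ep_e(u_e-1)^2\le(1-a)(\Gamma a-1)\le\sigma_\Gamma^2, \tag{8}$$

and the corresponding bound holds on $\mathcal V$.

Write $R=\sum_xw_xu(x)v(x)^\top$ as in Definition 2. Its margins give $\sum_xw_xu(x)=\mathbf 1$ and $\sum_xw_xv(x)=\mathbf 1$. Hence

$$D=\sum_xw_x\,(u(x)-\mathbf 1)(v(x)-\mathbf 1)^\top .$$

After weighting entries by $\sqrt{p_eq_y}$, term $x$ has trace norm at most $w_x\sigma_\Gamma\sigma_\Lambda$. This proves the first inequality.

Removing the term of weight $1-\varepsilon$ leaves a matrix of trace norm at most $\varepsilon\sigma_\Gamma\sigma_\Lambda$. The removed term has rank at most one, so $\rho_{k+1}$ is at most the $k$th singular value of what remains. This proves the second inequality.

The exchanged statements hold because Definition 2 is symmetric. □

Part (i) already strengthens the non-identifiability theorem. However close $\Gamma$ and $\Lambda$ are to one, and however small $\varepsilon$ is, every sufficiently small gap is ambiguous.

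### 4.3 The identification threshold is sharp

Define the *ambiguity radius* $\delta^\star(m,c)$ as the supremum of the $\delta\in[0,1]$ for which every $m\times c$ table with $\|D\|_\infty\le\delta$ is explainable, whatever its margins.

To describe typical tables, take uniform margins and an $m\times c$ matrix $G$ of random signs. Let $\Pi_n$ be the projection of $\mathbb R^n$ that subtracts the mean. For fixed $\lambda>0$, set

$$D=\frac{\lambda}{\sqrt m}\,\Pi_mG\,\Pi_c . \tag{9}$$

Since $\|D\|_\infty\le4\lambda/\sqrt m$, this defines a table for all large $m$.

**Theorem 3 (sharp threshold for non-identifiability).** *Fix $\Gamma$, $\Lambda$, and $\varepsilon$, and put*

$$\lambda^\star=\varepsilon\,\sigma_\Gamma\,\eta_\Lambda .$$

*In parts (i) and (ii), let $m\to\infty$ and $c/m\to\infty$.*

*(i) Typical tables. With probability tending to one, the table of Eq. (9) is explainable if $\lambda<\lambda^\star$ and is not explainable if $\lambda>\lambda^\star$. For every $\lambda>0$,*

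$$\kappa\longrightarrow\Big(1-\frac{\lambda^\star}{\lambda}\Big)_+\quad\text{in probability.}$$

*(ii) All tables. The ambiguity radius satisfies $\sqrt m\,\delta^\star(m,c)\to\lambda^\star$.*

*(iii) Any shape. For all $c\ge m\ge2$, we have $\delta^\star(m,c)\ge\varepsilon\alpha\beta/\sqrt{2m}$. As $m\to\infty$, uniformly in $c\ge m$,*

$$\lambda^\star-o(1)\le\sqrt m\,\delta^\star(m,c)\le\varepsilon\sigma_\Gamma\sigma_\Lambda+o(1).$$

*The same statements hold with $(m,\Gamma)$ and $(c,\Lambda)$ exchanged.*

To prove that a table is not explainable, we must exclude every latent structure, including those chosen after $G$ is seen. The following uniform estimate allows this.

**Lemma 2 (uniform expectile bound).** *Let $q$ be uniform, and let $\Theta=\{\theta\in\mathbb R^m:|\theta|_2\le\sigma_\Gamma\sqrt m,\ |\theta|_\infty\le\Gamma\}$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta=O(1+m/\sqrt c)$ such that*

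$$\frac1c\,\theta^\top Gv\le\eta_\Lambda|\theta|_2+\Delta\qquad\text{for all }\theta\in\Theta,\ v\in\mathcal V .$$

*The implied constant depends only on $\Gamma$ and $\Lambda$.*

*Proof.* Let $g_y$ be the columns of $G$, and put $F_\theta(g)=\theta\cdot g-\eta_\Lambda|\theta|_2$. For $v\in\mathcal V$, let $t=\min_yv_y\le1$. Then $v_y\in[t,\Lambda t]$, so $av_y\le t\psi(a)$ for every real $a$. Since $v$ has mean one,

$$\frac1c\,\theta^\top Gv-\eta_\Lambda|\theta|_2=\frac1c\sum_yF_\theta(g_y)v_y\le\Big(\frac1c\sum_y\psi(F_\theta(g_y))\Big)_+ .$$

The function $\psi$ is $\Lambda$-Lipschitz and positively homogeneous. By (T1) and Eq. (1),

$$\mathbb E\psi(F_\theta(g_1))\le|\theta|_2\,\mathbb E\psi(N-\eta_\Lambda)+\Lambda|\theta|_\infty\le\Lambda\Gamma .$$

The stated inequality therefore holds with

$$\Delta=\Lambda\Gamma+\sup_{\theta\in\Theta}\Big|\frac1c\sum_y\psi(F_\theta(g_y))-\mathbb E\psi(F_\theta(g_1))\Big| .$$

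By (T3), the expected supremum is at most

$$4\Lambda\sigma_\Gamma\sqrt m\,\Big(\mathbb E\Big|\frac1c\sum_y\xi_yg_y\Big|_2+\eta_\Lambda\,\mathbb E\Big|\frac1c\sum_y\xi_y\Big|\Big)\le4\Lambda\sigma_\Gamma\sqrt m\;\frac{\sqrt m+\eta_\Lambda}{\sqrt c}.\qquad\square$$

*Proof of Theorem 3. Step 1 (explaining the table up to the threshold).* Column $y$ of $G\Pi_c$ is $g_y-\bar g$, where $\bar g$ is the average column and $\mathbb E|\bar g|_2^2=m/c$. Hence $\ell(D)\le\lambda+o_P(1)$, while $\|D\|_\infty\to0$.

Fix $s\in[0,1]$ with $s\lambda<\lambda^\star$. By Theorem 2(ii), $J+sD$ is explainable with probability tending to one. For $\lambda<\lambda^\star$ we may take $s=1$. In general, $D\neq0$ with probability tending to one, and Lemma 1(b) gives

$$\kappa\le(1-\lambda^\star/\lambda)_++o_P(1).$$

*Step 2 (removing the dominant state).* Take any member of $\mathcal L_\varepsilon$,

$$R^0=(1-\varepsilon)u_0v_0^\top+\varepsilon\sum_xw_xu(x)v(x)^\top ,\qquad \sum_x w_x=1 .$$

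Group the sites by the value of $\lfloor\sqrt m\,u_{0,e}\rfloor$. There are at most $\Gamma\sqrt m+1$ groups. Let $Q$ be the orthogonal projection that subtracts the mean within each group. Then

$$Q\mathbf 1=0,\qquad Q\Pi_m=Q,\qquad \operatorname{rank}(I-Q)\le\Gamma\sqrt m+1,\qquad |Qu_0|_2\le1 .$$

For every $u\in\mathcal U$ we have $|Qu|_\infty\le\Gamma$, and Eq. (8) gives $|Qu|_2\le|u-\mathbf 1|_2\le\sigma_\Gamma\sqrt m$. Thus $Qu\in\Theta$.

*Step 3 (a violated inequality).* Let $W=QG$, so that $\|W\|\le1$ and $\langle W,uv^\top\rangle=(Qu)^\top Gv/(mc)$. Applying Lemma 2 to each term of $R^0$ gives

$$\langle W,R^0\rangle\le\frac{\lambda^\star\sqrt m+\eta_\Lambda+\Delta}{m}. \tag{10}$$

For the observed table, $\langle W,J\rangle=0$. Writing $\|\cdot\|_F$ for the unweighted Frobenius norm, we get

$$\langle W,R\rangle=\frac{\lambda}{\sqrt m}\cdot\frac{\|QG\Pi_c\|_F^2}{mc}. \tag{11}$$

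Moreover,

$$\|QG\Pi_c\|_F^2=mc-\|(I-Q)G\|_F^2-\|QG(I-\Pi_c)\|_F^2\ge mc-(\Gamma\sqrt m+2)\|G\|_{\rm op}^2 . \tag{12}$$

By (T4), $\|G\|_{\rm op}^2=O_P(c)$. Neither $\Delta$ nor $\|G\|_{\rm op}$ depends on $R^0$. Since $\|R-R^0\|\ge\langle W,R-R^0\rangle$, Eqs. (10) to (12) yield

$$\sqrt m\inf_{R^0\in\mathcal L_\varepsilon}\|R-R^0\|\ge\lambda-\lambda^\star-O_P\big(m^{-1/2}+\sqrt{m/c}\,\big).$$

For $\lambda>\lambda^\star$, the table is therefore not explainable with probability tending to one. Using Eq. (3) and $\|D\|\le\lambda/\sqrt m$, we also obtain $\kappa\ge1-\lambda^\star/\lambda-o_P(1)$. This proves (i).

*Step 4 (lower bounds on the radius).* Every table has $\ell(D)\le\sqrt m\,\|D\|_\infty$. The lower bounds in (ii) and (iii) thus follow from Theorem 2(i) and (ii).

*Step 5 (monotonicity).* Duplicate a column of a table and divide its mass $q_y$ equally between the copies. This preserves $\|D\|_\infty$. If the larger table is explainable, averaging the two copies in every $v$ shows that the original table is explainable. Hence $\delta^\star$ is nonincreasing in $c$, and likewise in $m$.

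*Step 6 (upper bound in (ii)).* By Step 5, we may replace $c$ by $\min(c,m^2)$. Hoeffding's inequality and a union bound then show that all row and column means of $G$ tend to zero uniformly, in probability. The table of Eq. (9) therefore has $\sqrt m\,\|D\|_\infty\le\lambda+o_P(1)$. Applying (i) with any $\lambda>\lambda^\star$ gives $\limsup\sqrt m\,\delta^\star\le\lambda^\star$.

*Step 7 (upper bound in (iii)).* Let $n$ be the largest odd prime at most $m$, so that $n/m\to1$. Let $\chi$ be the $n\times n$ Paley matrix, whose $(e,y)$ entry is the Legendre symbol of $e-y$ modulo $n$. Its rows and columns sum to zero, and $\chi\chi^\top=nI-J$.

With uniform margins, the table $J+\delta\chi$ has $n-1$ canonical correlations equal to $\delta/\sqrt n$. By Theorem 2(iii), it is explainable only if $\delta(n-2)/\sqrt n\le\varepsilon\sigma_\Gamma\sigma_\Lambda$. Step 5 completes the proof. □

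The two sides of the table contribute different constants. On the smaller side, the hidden variable can use the two-point law of largest variance, which gives $\sigma_\Gamma$. Each category on the larger side must then respond to a sum of many small terms. That sum is nearly normal, which gives $\eta_\Lambda$. When hospitals greatly outnumber a large set of outcome categories, the radius is accordingly asymptotic to $\varepsilon\eta_\Gamma\sigma_\Lambda/\sqrt c$.

**Corollary 1 (two-group analyses can miss an arbitrarily strong refutation).** *Fix $(\Gamma,\Lambda,\varepsilon)$, however tight, and finite $\Gamma',\Lambda'>1$, however large. There is a table with both of the following properties.*

*(a) Every restriction to two sites, and every merging of the outcomes into two categories, is explainable at $(\Gamma,\Lambda,\varepsilon)$.*

*(b) The whole table is not explainable at $(\Gamma',\Lambda',1)$.*

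*Proof.* Take $J+\delta\chi$ with $\delta=\varepsilon\alpha\beta/5$. Relative to its own pooled rates, a two-site restriction has gaps at most $2\delta/(1-\delta)\le\varepsilon\alpha\beta/2$. A merged table has gaps at most $\delta$. Theorem 2(i) and its exchanged form give (a).

The canonical correlations sum to $\delta(n-1)/\sqrt n$, which exceeds $\sigma_{\Gamma'}\sigma_{\Lambda'}$ for large primes $n$. Theorem 2(iii) gives (b). □

### 4.4 The exact boundary is hard to compute but can be approximated

**Theorem 4 (computation).** *Let $\varepsilon=1$.*

*(i) For fixed rational $\Gamma,\Lambda>1$, deciding whether a rational table is explainable is NP-hard under Turing reductions.*

*(ii) Every explainable table admits Euclidean vectors $o,a_e,b_y$ with*

$$|a_e|_2\le|o|_2,\qquad|b_y|_2\le|o|_2,\qquad R_{ey}=(o+\alpha a_e)\cdot(o+\beta b_y). \tag{13}$$

*This is a semidefinite feasibility problem of order $m+c+1$. Conversely, let $k=\sqrt{1+K_G}<1.67$ and suppose $k\alpha,k\beta<1$. If Eq. (13) is feasible, the table is explainable at*

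$$\Gamma'=\frac{1+k\alpha}{1-k\alpha},\qquad\Lambda'=\frac{1+k\beta}{1-k\beta}.$$

*Proof.* (i) Let $T$ be a matrix indexed by $i,j\in\{0,\dots,n\}$, with entries in $[-1,1]$ and $T_{00}=1$. Take sites $(i,s)$ and outcomes $(j,t)$ with $s,t=\pm1$, uniform margins, and

$$R_{(i,s),(j,t)}=1+\alpha\beta\,st\,T_{ij}.$$

We show that $R\in\mathcal L_1$ if and only if $T\in\mathrm{COR}$.

Suppose $T=\mathbb E[ab^\top]$ with $|a|_\infty,|b|_\infty\le1$. Multiplying $a$ and $b$ by a common independent sign makes both mean zero. Then $u_{(i,s)}=1+\alpha sa_i$ and $v_{(j,t)}=1+\beta tb_j$ give $R=\mathbb E[uv^\top]\in\mathcal L_1$.

Conversely, suppose $R=\mathbb E[uv^\top]$ with $u\in\mathcal U$ and $v\in\mathcal V$. Put

$$\bar u=\frac{u_{(0,+)}+u_{(0,-)}}2,\qquad a_i=\frac{u_{(i,+)}-u_{(i,-)}}{2\alpha\bar u},$$

and define $\bar v$ and $b_j$ in the same way, using $\beta$. Then $\mathbb E[\bar u\bar v]=1$ and $\mathbb E[\bar u\bar v\,a_ib_j]=T_{ij}$.

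The cone conditions give $|a_0|,|b_0|\le1$, so $T_{00}=1$ forces $|a_0|=|b_0|=1$ almost surely. The two entries $u_{(0,\pm)}$ then have ratio exactly $\Gamma$, and all other entries of $u$ lie between them. Hence every $|a_i|\le1$, and likewise every $|b_j|\le1$. Thus $T\in\mathrm{COR}$.

For any $n\times n$ matrix $T'$, the block matrix $\operatorname{diag}(1,T')$ lies in $\mathrm{COR}$ exactly when $T'$ does: one can adjoin an independent sign $a_0=b_0$. A test of explainability therefore decides membership in $\mathrm{COR}$.

This polytope contains the entrywise $\ell_1$ unit ball and lies in the unit cube. A membership oracle consequently allows linear optimization over it, to any prescribed precision, in polynomial time [27, Section 4.3]. That computes the maximum of $a^\top Wb$ over sign vectors for an integer matrix $W$, which is NP-hard [26].

(ii) Each $u\in\mathcal U$ can be written $\bar u(\mathbf 1+\alpha a)$ with $|a|_\infty\le1$, where now $\bar u$ is the midpoint of its range. Write $v=\bar v(\mathbf 1+\beta b)$ similarly. Given $R=\sum_xw_xu(x)v(x)^\top$, regard $a_e$, $b_y$, and $o\equiv1$ as functions of $x$, with the inner product weighted by $w_x\bar u(x)\bar v(x)$. They satisfy Eq. (13).

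Conversely, a solution has $o\ne0$. Rescale all vectors so that $|o|_2=1$, which multiplies $R$ by a positive constant. Write $a_e=A_eo+a_e'$ and $b_y=B_yo+b_y'$, with $a_e'$ and $b_y'$ orthogonal to $o$. By (T5), there are finitely supported variables $\xi_e,\zeta_y\in[-1,1]$ with

$$K_G\,|a_e'|_2\,|b_y'|_2\,\mathbb E[\xi_e\zeta_y]=a_e'\cdot b_y' .$$

A common independent sign makes them mean zero. Set

$$u_e=1+\alpha\big(A_e+\sqrt{K_G}\,|a_e'|_2\,\xi_e\big),\qquad v_y=1+\beta\big(B_y+\sqrt{K_G}\,|b_y'|_2\,\zeta_y\big).$$

Then $\mathbb E[u_ev_y]=(o+\alpha a_e)\cdot(o+\beta b_y)$. The Cauchy–Schwarz inequality gives $|u_e-1|\le k\alpha$ and $|v_y-1|\le k\beta$. Hence $u\in\mathcal K_{\Gamma'}$ and $v\in\mathcal K_{\Lambda'}$, and Lemma 1(a) applies. □

### 4.5 A worked instance

Take one cell, four sites of equal size, four outcomes, $\Gamma=\Lambda=2$, and $\varepsilon=1$. Let $P(y\mid e)=(1+\delta H_{ey})/4$ with $0<\delta\le1$ and

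$$H=\begin{pmatrix}1&-1&1&-1\\-1&1&-1&1\\1&-1&-1&1\\-1&1&1&-1\end{pmatrix}.$$

**Step 1 (the inequality).** Put $A_1=u_1-u_2$ and $A_2=u_3-u_4$, and define $B_1,B_2$ from $v$ in the same way. Then

$$16\,\langle H,uv^\top\rangle=A_1(B_1+B_2)+A_2(B_1-B_2).$$

At a vertex of $\mathcal U$, either $|A_1|=|A_2|=2/3$, or one of them vanishes and the other is at most $4/5$ in absolute value. The same holds for $\mathcal V$. The four combinations bound the right side by $8/9$, $16/15$, $16/15$, and $16/25$. Since $\langle H,R\rangle=\delta$, invariance requires $\delta\le1/15$.

**Step 2 (attainment).** Use four states. Site $e$ has 40% of its patients in state $e$ and 20% in each other state. State $x$ has outcome law $(1+H_{xy}/3)/4$. This invariant model meets the bounds and gives $\delta=1/15$. By convexity, the distribution is ambiguous exactly when $\delta\le1/15$.

**Step 3 (pairs of sites).** Each two-site restriction has gaps $\delta ab^\top$, where $a=(1,-1)$ and $b$ has entries in $\{0,\pm1\}$. Two equally likely states with $u=\mathbf 1\pm a/3$ and $v=\mathbf 1\pm3\delta b$ explain it whenever $\delta\le1/9$.

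**Step 4 (the care share).** At $\delta=0.1$ the outcome rates are 27.5% and 22.5%. Each pair of sites is compatible with invariance, but the four together are not. Step 1 and Eq. (3) give $\kappa\ge1-(1/15)/0.1=1/3$. Lemma 1(b) with $s=2/3$ gives the reverse inequality, so $\kappa=1/3$.

## 5 Discussion

The non-identifiability proved in [1] does not need extreme hidden differences. Below the ambiguity radius, every pattern of gaps has both a case-mix explanation and a care explanation, and the two can share the same patients and the same channel.

Above the radius, the pattern of gaps carries information. One hidden severity score can generate a sizeable gap of rank one. A bounded hidden variable cannot generate many unrelated site-by-outcome contrasts of that size, however many states it has. A multisite study can therefore gain by keeping outcome categories separate and analyzing all sites together. The sum of canonical correlations is a simple summary to report, because Theorem 2(iii) turns it into a lower bound on the hidden variation that invariance would require.

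## 6 Limitations

The sharp constant is proved when both dimensions grow and one dominates. When $m$ and $c$ are comparable, Theorem 3(iii) determines the radius only within a factor $\sigma_\Lambda/\eta_\Lambda$, about 1.28 at $\Lambda=2$. For a single binary outcome the radius does not shrink with the number of sites.

All results concern the population distribution and a finite representation. The three bounds must be justified from outside the data. In particular, $\Lambda$ applies to the whole outcome, so it is a strong assumption if $Y$ bundles many separate endpoints. Finally, bounded hidden variation allows invariance to be refuted. It never allows a distribution with a gap to confirm invariance, because the collapsed model remains available.
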